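# AMPLIFYING THE EIGEN-GAP OF A GRAPH: EXACT CLUSTER COUNTING BY REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\lambda_1\le\dots\le\lambda_n$ be the normalised Laplacian eigenvalues of a graph with $m$ edges. The eigen-gap heuristic reads the number of clusters from an index $k$ at which $\lambda_{k+1}/\lambda_k$ is large. We prove that every finite ratio of at least $8$ can be increased to first order by changing edge and vertex weights, and that this can fail at ratios arbitrarily close to $4$. For polynomially bounded weights, a randomised nearly-linear time algorithm, given the position of such a gap but not $k$, widens it to any polynomial in $n$ without ever closing it. For the same graphs, a robust form of this result counts exactly the eigenvalues below any threshold $s$ that is a factor $1+\epsilon$ away from the spectrum. It takes $\widetilde O(m(1+r)/\epsilon)$ time, where $r$ is the number of eigenvalues in $[s/3,3s]$, however large the count is.

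## 1 INTRODUCTION

Spectral clustering needs the number of clusters $k$ as input. The usual choice is the position of a gap among the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the normalised Laplacian (von Luxburg, 2007). Once the gap is located, $k$ is the trace of a spectral projector, which can be applied to a vector quickly. However, one Gaussian sample estimates this trace with variance $2k$. Rounding to the right integer therefore takes $\Theta(k)$ samples and $\widetilde O(mk)$ time.[^1]

The difficulty disappears when $\lambda_{k+1}/\lambda_k$ is a large polynomial in $n$, since then one random spanning forest has exactly $k$ trees with high probability. This suggests asking whether a modest gap can be made enormous *without knowing how many eigenvalues lie below it*. Our first result shows that it can.

**Theorem 1** (Informal Statement of Theorem 5). *If $\lambda_{k+1}\ge8\lambda_k>0$, then some change of the edge and vertex weights increases $\lambda_{k+1}/\lambda_k$ to first order. For polynomially bounded weights, a randomised $\widetilde O(m)$-time algorithm, given a threshold in the middle of the gap, continuously raises the ratio to any prescribed polynomial in $n$ while keeping the gap open.*

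The method tolerates eigenvalues inside the interval being widened. This lets us count at arbitrarily small gaps, paying only for the eigenvalues near the threshold.

**Theorem 2** (Informal Statement of Theorem 6). *Let $G$ have polynomially bounded weights, and let $\epsilon\in[1/n,1]$. If no eigenvalue is within a factor $1+\epsilon$ of $s$, then with high probability the number of eigenvalues below $s$ can be computed in $\widetilde O(m(1+r)/\epsilon)$ time, where $r$ is the number of eigenvalues in $[s/3,3s]$. Moreover, $\widetilde O(m)$ time suffices to find every $k$ with $\lambda_{k+1}/\lambda_k\ge9$, and to approximate all $n$ eigenvalues within a factor of $3$.*

**Related Work.** Our starting point is the manuscript (Anonymous), which states that $k$ can be found in $\widetilde O(m)$ time when $\Upsilon_G(k)\triangleq\lambda_{k+1}/\rho_G(k)\ge Ck$, where $\rho_G(k)$ is the $k$-way expansion. Its analysis infers an exact count from a Wasserstein-1 approximation of the spectral density. Moving one eigenvalue changes that distance by at most $2/n$, so this inference needs accuracy of order $1/n$, at which the stated running time is no longer nearly-linear. We use none of its results. Since $\lambda_k\le2\rho_G(k)$ (Lee et al., 2014), Theorem 2 finds every $k$ with $\Upsilon_G(k)\ge18$.

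Stochastic eigenvalue counts (Di Napoli et al., 2016), spectral histograms (Musco et al., 2018), spectral density estimates (Cohen-Steiner et al., 2018; Braverman et al., 2022) and clustering oracles (Kapralov et al., 2026) give approximate counts. Nearly-linear time partitioning algorithms take $k$, or $k$ initial sets, as input (Peng et al., 2017; Sun et al., 2026).

Optimal weights for a single eigenvalue are described by eigenvector embeddings, on graphs (Jakobson & Rivin, 2000; Sun et al., 2006) and on manifolds (Nadirashvili, 1996). Nie et al. (2016) cluster by learning a graph with a prescribed number of components. Our proofs borrow three ideas. Products of eigenfunctions as test functions go back to Payne et al. (1956) and Li (1980). Testing an equation against a truncation is standard for elliptic equations (Boccardo & Murat, 1992). Estimating traces by random forests is due to Avena & Gaudillière (2018) and Barthelmé et al. (2019).

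[^1]: $\widetilde O(\cdot)$ suppresses powers of $\log n$. Running times count arithmetic operations, and "with high probability" means with probability at least $1-1/n$.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $G=(V,E)$ have $n$ vertices, none isolated, and $m$ edges. It carries edge weights $w_e>0$ and vertex weights $\mu_x>0$. Let $L$ be its Laplacian matrix, $M\triangleq\mathrm{diag}(\mu)$ and $\mathcal L\triangleq M^{-1}L$. We write $\lambda_i$ and $f_i$ for the eigenvalues and $\ell^2(\mu)$-orthonormal eigenfunctions of $\mathcal L$. In the input graph $\mu_x$ is the degree of $x$, so the $\lambda_i$ are the normalised Laplacian eigenvalues. Other vertex weights correspond, up to scaling, to adding self-loops. The *log-weights* are the numbers $\ln w_e$ and $\ln\mu_x$, and $\partial$ denotes the gradient with respect to them.

Functions on $V$ may take values in a real Hilbert space, with inner product $\cdot$ and norm $|\cdot|$. Matrix values carry the Frobenius norm. For an edge $e=xy$ with a fixed orientation, let $\nabla_eX\triangleq X(x)-X(y)$, and define

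$$\langle X,X'\rangle\triangleq\sum_x\mu_x\,X(x)\cdot X'(x),\qquad\mathcal E(X,X')\triangleq\sum_ew_e\,\nabla_eX\cdot\nabla_eX'=\langle\mathcal LX,X'\rangle.$$

We write $\|X\|^2=\langle X,X\rangle$, call $\mathcal E(X)=\mathcal E(X,X)$ the *energy* of $X$, and write $\mathcal E_B$ for the sum over an edge set $B$. If $K_X$ is the operator on $\ell^2(\mu)$ with kernel $X(x)\cdot X(y)$, then $\|\Pi X\|^2=\mathrm{tr}(\Pi K_X)$ for every orthogonal projector $\Pi$.

For $\zeta:V\to[0,\infty)$, let $[X]_\zeta(x)$ be the projection of $X(x)$ onto the ball of radius $\zeta(x)$ around $0$.

**Lemma 3.** *On every edge, $|\nabla[X]_\zeta|\le|\nabla X|+|\nabla\zeta|$. Moreover, $Z=X-[X]_\zeta$ satisfies*

$$\mathcal E(Z)\le2\|\mathcal LX\|\,\|Z\|+2\sqrt{\mathcal E(X)\mathcal E(\zeta)}+2\mathcal E(\zeta).$$

*Proof.* The projection is $1$-Lipschitz in the point and in the radius, which gives the first claim. For a fixed radius, the identity minus the projection is firmly non-expansive. Hence $\nabla Z=D+D'$ with $|D|^2\le\nabla X\cdot D$ and $|D'|\le|\nabla\zeta|$. It follows that $|\nabla Z|^2\le2\nabla X\cdot\nabla Z+2|\nabla X||\nabla\zeta|+2|\nabla\zeta|^2$, and we sum over the edges. $\square$

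### 2.2 ALGORITHMIC TOOLS

For $s>0$ let $R_s\triangleq(I+\mathcal L/s)^{-1}$, whose eigenvalues are $s/(s+\lambda_i)\in(0,1]$.

**Lemma 4.** *Each of the following takes $\widetilde O(m\log(1/\delta))$ time.*

1. *(Spielman & Teng, 2014) Solving a system in $A=M+L/s$ to relative error $\delta$ in the $A$-norm, with failure probability any prescribed inverse polynomial in $n$.*
2. *(Anari et al., 2021, Theorem 2) Sampling a spanning tree of a connected graph with probability proportional to the product of its edge weights, up to total variation distance $\delta$.*

Suppose that $\varphi$ is analytic and $O(1)$-bounded within distance $1/D$ of $[0,1]$, where $D\le\mathrm{poly}(n)$. Its Chebyshev expansion of degree $O(D\log n)$ has inverse polynomial error (Trefethen, 2013), and errors in the Chebyshev recurrence grow only polynomially with the degree. Thus $\varphi(R_s)$ can be applied in $\widetilde O(mD)$ time. All these errors can be made $n^{-c}$ for any constant $c$, and we omit them. Where $n$ sets a precision it may be replaced by a larger number, so we assume that $n$ exceeds a large constant.

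For a standard Gaussian $\xi\in\ell^2(\mu)$ and a self-adjoint $A$, the estimator $\langle\xi,A\xi\rangle$ has mean $\mathrm{tr}A$ and variance $2\|A\|_F^2$ (Hutchinson, 1989). If $A\succeq0$, then $O(\log n)$ samples give $\mathrm{tr}A$ within a factor of $2$ with high probability.

## 3 ALGORITHM

In all algorithmic statements the input weights are polynomially bounded. The non-zero eigenvalues then lie in $[\lambda_*,2]$, where $\lambda_*\triangleq\min_ew_e/(n\mu(V))=n^{-O(1)}$, so it is enough to consider thresholds $s\in[\lambda_*/10,10]$.

**Theorem 5** (Formal Statement of Theorem 1).

1. *For any positive weights with $\lambda_{k+1}\ge8\lambda_k>0$, there is a direction in the log-weights along which $\lambda_{k+1}/\lambda_k$ has a positive right derivative. The constant $8$ cannot be replaced by any constant below $4$.*
2. *There is an algorithm that takes $G$, a number $\ell=O(\log n)$, and an $s$ with $\sqrt8\,\lambda_k\le s\le\lambda_{k+1}/\sqrt8$ for some unknown $k$. In $\widetilde O(m)$ time it returns a piecewise linear path of log-weights starting at $G$. With high probability, $\lambda_{k+1}>7.9\,\mathrm e^{\tau}\lambda_k$ at every time $\tau\in[0,\ell]$.*

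**Theorem 6** (Formal Statement of Theorem 2). *There are algorithms that achieve the following with high probability.*

1. *Given $s$ and $\epsilon\in[1/n,1]$, return an integer between $|\{i:\lambda_i\le s/(1+\epsilon)\}|$ and $|\{i:\lambda_i<(1+\epsilon)s\}|$ in $\widetilde O(m(1+r)/\epsilon)$ time, where $r=|\{i:s/3\le\lambda_i\le3s\}|$.*
2. *In $\widetilde O(m)$ time, return a list of indices $k<n$ with $\lambda_{k+1}>0$ that contains all those with $\lambda_{k+1}\ge9\lambda_k$, and only those with $\lambda_{k+1}\ge8\lambda_k$.*
3. *In $\widetilde O(m)$ time, return $\widetilde\lambda_1,\dots,\widetilde\lambda_n$ with $\lambda_i/3\le\widetilde\lambda_i\le3\lambda_i$ for every $i$.*

The proofs have three components. First, we show that if reweighting cannot push two groups of eigenvalues apart, then many eigenvalues lie between them. Secondly, the procedure AMPLIFY uses this to widen an interval while a smoothed count of the eigenvalues inside grows by at most a constant factor. Finally, the main algorithm counts in the amplified graph and carries the count back along the path.

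### 3.1 OBSTRUCTIONS TO AMPLIFICATION

**Definition 7.** *Let $0<a<b$ and $1\le\gamma\le2$. Take $c_i,c_i'\in[0,1]$ such that $c_i=0$ unless $\lambda_i\in[a/\gamma,\gamma a]$, and $c_i'=0$ unless $\lambda_i\in[b/\gamma,\gamma b]$. Assume $T\triangleq\sum_ic_i>0$, and define the embeddings*

$$F\triangleq\Big(\sqrt{c_i/(T\lambda_i)}\,f_i\Big)_{i:c_i>0},\qquad Y\triangleq\Big(\sqrt{c_i'/(T\lambda_i)}\,f_i\Big)_{i:c_i'>0}.$$

*Their imbalance is*

$$\Delta\triangleq\sum_ew_e\big||\nabla_eF|^2-|\nabla_eY|^2\big|+\sum_x\mu_x\big|(F\cdot\mathcal LF-Y\cdot\mathcal LY)(x)\big|.$$

*We write $\mathcal N$ for the number of eigenvalues in $(\gamma a,b/\gamma)$.*

In the next two proofs we scale the edge weights so that $a=1$, which does not change $\Delta$. If $\Delta\le1$, then

$$\mathcal E(F)=1,\qquad\|F\|^2,\ \|\mathcal LF\|^2,\ \mathcal E(Y)\le2,\qquad\|\mathcal LY\|^2\le4b,\qquad\|K_F\|_F^2\le4/T.\tag{1}$$

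**Wide intervals.** We turn $F$ into test functions that oscillate at every intermediate frequency.

**Lemma 8.** *There are absolute constants $\eta_1>0$ and $C_0\ge8$ such that $b/a\ge C_0$ and $\Delta\le\eta_1$ imply $\mathcal N\ge\eta_1T\ln^2(b/a)$.*

*Proof.* For a vector $v\neq0$ let $\omega(v)=(v/|v|,\ln|v|)$, so that $|D\omega(v)v'|=|v'|/|v|$. Let $\xi$ be a standard Gaussian vector. For $t\ge1$ define

$$\Psi_t(v)\triangleq v\,\exp\big(\mathrm i\sqrt t\,\xi\cdot\omega(v)\big),\qquad\Psi_t(0)\triangleq0,$$

as an element of $L^2(\xi)$ with the real part of its inner product. Then

$$\Psi_t(v)\cdot\Psi_t(v')=(v\cdot v')\exp\big(-t|\omega(v)-\omega(v')|^2/2\big).\tag{2}$$

Differentiation gives $|D\Psi_t(v)v'|^2=(1+t)|v'|^2$ and $\|D^2\Psi_t(v)\|=O(t/|v|)$, independently of the dimension. Hence $\Psi_t$ is $\sqrt{2t}$-Lipschitz, and there is an absolute constant $A$ such that

$$|\Psi_t(v')-\Psi_t(v)-D\Psi_t(v)(v'-v)|\le At|v'-v|^2/|v|.\tag{3}$$

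Here we use Taylor's theorem if $|v'-v|\le|v|/2$, and the Lipschitz bound otherwise.

Let $\alpha>0$ be a small constant, on which the $O(\cdot)$ terms below do not depend. Assume $\Delta\le\alpha^4$ and $1\le t<\alpha^6b/2$. Let $H_t=\Psi_t(F)$, so that $\|H_t\|^2\le2$ and $\mathcal E(H_t)\le2t$. Let $U$ be the component of $H_t$ on the eigenvalues above $t/\alpha^6$, and let $p=|U|/\alpha$. Then $\|p\|^2\le2\alpha^4$ and $\mathcal E(p)\le2t/\alpha^2$. Let $B$ be the set of edges $e$ with an endpoint $x$ at which $|F(x)|\le p(x)$ or $|F(x)|\le2A\sqrt t\,|\nabla_eF|$.

*Step 1: $\mathcal E_B(F)=O(\alpha^2)$.* Pointwise, $|Y|^2\le(2/b)\,Y\cdot\mathcal LY$ and $F\cdot\mathcal LF\le2|F|^2$. Therefore $\|(|Y|-2|F|/\sqrt b)_+\|^2\le2\Delta/b$. Set

$$\zeta=2(|F|-p)_+/\sqrt b,\qquad Z=Y-[Y]_\zeta.$$

Then $\|Z\|=O(\alpha^2/\sqrt b)$ and $\mathcal E(\zeta)=O(\alpha^4)$, so Lemma 3 and (1) give $\mathcal E(Z)=O(\alpha^2)$. For $xy\in B$, either defining condition implies

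$$\zeta(x)+\zeta(y)=O\big((\sqrt t\,|\nabla F|+|\nabla p|)/\sqrt b\big).$$

As $|\nabla Y|\le|\nabla Z|+\zeta(x)+\zeta(y)$, we obtain $\mathcal E_B(Y)=O(\alpha^2)$. Finally, $\mathcal E_B(F)\le\mathcal E_B(Y)+\Delta$.

*Step 2: $\mathcal E(U)=O(\alpha t)$.* Let $\widetilde U=[U]_{\alpha|F|}$. The function $U-\widetilde U$ has energy $O(t)$ and vanishes at both ends of every edge outside $B$. By Step 1 and Cauchy–Schwarz, $\mathcal E(H_t,U-\widetilde U)=O(\alpha t)$. By (3) and $|\widetilde U|\le\alpha|F|$,

$$\begin{aligned}\mathcal E(H_t,\widetilde U)&=\sum_x\sum_{y\sim x}w_{xy}\,(H_t(x)-H_t(y))\cdot\widetilde U(x)\\&=\langle D\Psi_t(F)\mathcal LF,\widetilde U\rangle+O(\alpha t\,\mathcal E(F))=O(\alpha t),\end{aligned}$$

where vertices with $F(x)=0$ contribute nothing. The claim follows since $\mathcal E(U)=\mathcal E(H_t,U)$.

*Step 3: counting.* Outside $B$, (3) gives $|\nabla H_t|\ge\sqrt t\,|\nabla F|/2$. Hence $\mathcal E(H_t)\ge(1-O(\alpha^2))t/4$. The eigenvalues up to $t/32$ carry energy at most $t/16$. Fix $\alpha$ small enough. By Step 2, the interval $I_t=(t/32,t/\alpha^6]$ carries energy at least $t/8$, so its spectral projector satisfies $\|\Pi_tH_t\|^2\ge\alpha^6/8$.

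Let $Q=1024/\alpha^6$ and $t_j=Q^j$, and let $J$ be the largest index with $t_J<\alpha^6b/2$. For large $C_0$ we have $J=\Omega(\ln b)$. The intervals $I_{t_1},\dots,I_{t_J}$ are disjoint subsets of $(2,b/2)$. The energy bound for $H_{t_{j-1}}$ gives $\|\Pi_{t_j}H_{t_{j-1}}\|^2\le64/Q=\alpha^6/16$. Writing $K_j=K_{H_{t_j}}$, we obtain

$$\frac{J\alpha^6}{16}\le\sum_{j=1}^J\mathrm{tr}\big(\Pi_{t_j}(K_j-K_{j-1})\big)\le\Big(\mathcal N\sum_{j=1}^J\|K_j-K_{j-1}\|_F^2\Big)^{1/2}.$$

The exponential in (2) is monotone in $t$ and lies in $[0,1]$, so its squared increments sum to at most $1$. The last sum is thus at most $\|K_F\|_F^2\le4/T$, which proves the lemma. $\square$

**Narrow intervals.** To reach an explicit ratio we use one quadratic test function. Let $\mathcal B\triangleq1+\ln(\mu(V)/\min_x\mu_x)$.

**Lemma 9.** *There is an absolute constant $\eta_0\in(0,10^{-3})$ such that $7.9\le b/a\le C_0$, $\gamma\le1+\eta_0$ and $\Delta\le\eta_0/\mathcal B$ imply $\mathcal N\ge\eta_0T$.*

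*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ in place of $\eta_0$. All asymptotic notation refers to this sequence, and we may assume $b\to b_*$. Since $\gamma\to1$,

$$\|F\|^2=1+o(1),\qquad\|\mathcal LF-F\|=o(1),\qquad\sum_x\mu_x\big||F(x)|^2-b|Y(x)|^2\big|=o(1).\tag{4}$$

*Step 1: a slowly varying radius.* Let $\sigma=|F|^2-|Y|^2$. The identity

$$L(|X|^2)(x)=2\mu_x(X\cdot\mathcal LX)(x)-\sum_{e\ni x}w_e|\nabla_eX|^2\tag{5}$$

shows that $\sum_x|L\sigma(x)|\le2\Delta$. Let $\sigma_0=\eta/\mu(V)$ and $\hat\sigma=\max\{\sigma,\sigma_0\}$, and note that $\hat\sigma\le2/\min_x\mu_x$. Since $(\sqrt p-\sqrt q)^2\le(p-q)\ln(p/q)$ for $p,q>0$,

$$\mathcal E(\sqrt{\hat\sigma})\le\mathcal E\big(\sigma,\ln(\hat\sigma/\sigma_0)\big)\le2\Delta\big(\mathcal B+\ln(1/\eta)\big)=o(1).$$

Define $\rho=(\sqrt{\hat\sigma}-\sqrt{\sigma_0})/\sqrt{1-1/b}$. Then $\mathcal E(\rho)=o(1)$, and by (4) both $|F|$ and $\sqrt b\,|Y|$ are within $o(1)$ of $\rho$ in norm. On $V'=\{\rho>0\}$ define

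$$u=[F]_\rho/\rho,\qquad z=[Y]_{\rho/\sqrt b}/\rho,\qquad\delta=1-|u|^2\ge0.$$

We extend multiples of $\rho$ by zero outside $V'$. By Lemma 3, $F-\rho u$ and $Y-\rho z$ have norm and energy $o(1)$. Moreover, it holds pointwise that

$$\delta+|z|^2\le1/b.\tag{6}$$

Indeed, either $\delta=0$, or $u=F/\rho$ and $|u|^2-|z|^2\ge\sigma/\rho^2\ge1-1/b$.

*Step 2: making the radius constant.* Let $G'$ be the graph on $V'$ with weights $\mu'_x=\mu_x\rho(x)^2$ and $w'_{xy}=w_{xy}\min\{\rho(x),\rho(y)\}^2$. Primes refer to $G'$. Its total vertex weight is $1+o(1)$, and $\langle\delta,1\rangle'=o(1)$. Call $g$ *tame* if $\max|g|$ and $\mathcal E'(g)$ are $O(1)$. Products of tame functions are tame. For bounded $g$,

$$\nabla_{xy}(\rho g)=\min\{\rho(x),\rho(y)\}\nabla_{xy}g+O(|\nabla_{xy}\rho|).\tag{7}$$

Together with Step 1 and (4), this shows that $u$ and $z$ are tame, that $\mathcal E'(u)=1+o(1)$, and that

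$$\sum_ew'_e\big||\nabla_eu|^2-|\nabla_ez|^2\big|=o(1),\qquad\mathcal E'(u,g)=\langle u,g\rangle'+o(1)\ \text{ for tame }g.\tag{8}$$

Let $H=uu^\top$. Consider the spectral measures of $\rho H$ in $G$ and of $H$ in $G'$, which give each eigenvalue the squared norm of the corresponding component. Both have mass $1+o(1)$ and bounded mean, so along a subsequence they converge weakly to probability measures.

The two limits coincide. To see this, fix $\theta>0$. The integral of $\theta\lambda/(1+\theta\lambda)$ against the spectral measure of $X$ equals $\min_g\{\|X-g\|^2+\theta\mathcal E(g)\}$. Truncating the minimiser at radius $\rho$ in $G$, or at radius $1$ in $G'$, increases the objective by at most $o(1)$. By (7), the two minima then differ by $o(1)$. These integrals, over all $\theta$, determine the limit, which we call $\varsigma$.

Since $|K_{\rho H}|\le|K_F|$ entrywise, the spectral measure of $\rho H$ gives $(\gamma,b/\gamma)$ mass at most $\sqrt{4\mathcal N/T}=o(1)$. Hence

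$$\varsigma\big((1,b_*)\big)=0.\tag{9}$$

From now on we work in $G'$ and drop the primes. Let $\bar g_e$ be the average of $g$ over the ends of $e$, and let $\nu(\phi)=\sum_ew_e|\nabla_eu|^2\bar\phi_e$. Identity (5), its matrix analogue and (8) give, for tame symmetric-matrix-valued $g$ and tame scalar $\phi$,

$$2\langle H,g\rangle-\mathcal E(H,g)=2\sum_ew_e(\nabla_eu)^\top\bar g_e\nabla_eu+o(1),\tag{10}$$

$$\nu(\phi)=\langle1,\phi\rangle+\tfrac12\mathcal E(\delta,\phi)+o(1).\tag{11}$$

For fixed $\theta>0$ let $P=(I+\theta\mathcal L)^{-1}$. This is a stochastic matrix with $\mathcal LP=(I-P)/\theta$, so it maps bounded functions to tame ones.

*Step 3: the second moment.* Take $g=(2-\mathcal L)P^2H$, for which $g$ and $\mathcal Lg$ are bounded. Let $I_\theta$ be the left side of (10). It is the integral of $(2-\lambda)^2/(1+\theta\lambda)^2$ against the spectral measure of $H$, so $\|g\|^2\le I_\theta$. Since $\mathcal L|g|\le|\mathcal Lg|$ pointwise, $\mathcal E(\delta,|g|)\le\langle\delta,|\mathcal Lg|\rangle=o(1)$. By (10) and (11),

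$$I_\theta\le2\nu(|g|)+o(1)\le2\|g\|+o(1)\le2\sqrt{I_\theta}+o(1).$$

Passing to the limit, and then letting $\theta\to0$, gives

$$\int(\lambda-2)^2\,\mathrm d\varsigma\le4.\tag{12}$$

*Step 4: the mean.* Let $d=Pu-u/(1+\theta)$. Applying (8) to $d$ gives $\|d\|^2+\theta\mathcal E(d)=o(1)$, and hence $\nu(|d|)=o(1)$ by (11).

Now take $g=PH$. The matrix $g-(Pu)(Pu)^\top$ is a covariance matrix of trace at most $1-|Pu|^2$. Since $|Pu-u|\le\theta+|d|$, it follows that

$$g\preceq uu^\top+(\delta+4\theta+4|d|)I.$$

On an edge $xy$ we have $(u(x)\cdot\nabla u)^2+(u(y)\cdot\nabla u)^2=\frac12(\nabla\delta)^2+\frac12|\nabla u|^4$. Up to $O(\theta)+o(1)$, the right side of (10) is therefore at most

$$\tfrac12\mathcal E(\delta)+\tfrac12\sum_ew_e|\nabla_eu|^4+2\nu(\delta).$$

By (11), the first term is $\nu(\delta)+o(1)$. By (8) and $|\nabla z|^2\le2|z(x)|^2+2|z(y)|^2$, the second is at most $2\nu(|z|^2)+o(1)$. By (6), the total is at most $3/b+o(1)$. The left side of (10) tends to $\int(2-\lambda)/(1+\theta\lambda)\,\mathrm d\varsigma$. Letting $\theta\to0$, we find that the mean $\bar\lambda$ of $\varsigma$ is at least $2-3/b_*$.

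Finally, (12) says that $\int\lambda^2\,\mathrm d\varsigma\le4\bar\lambda$. Hence

$$\int(\lambda-1)(b_*-\lambda)\,\mathrm d\varsigma\ge(b_*-3)\bar\lambda-b_*\ge b_*-9+9/b_*>0,$$

because $b_*\ge7.9$. The integrand is positive only on $(1,b_*)$, which contradicts (9). $\square$

*Proof of Theorem 5(1).* Let $a=\lambda_k$ and $b=\lambda_{k+1}$. For a unit eigenfunction $f$ with eigenvalue $\lambda>0$, let $\Gamma(f)$ be the vector with edge entries $w_e(\nabla_ef)^2/\lambda$ and vertex entries $-\mu_xf(x)^2$. By first-order perturbation theory, the right derivative of $\ln(\lambda_{k+1}/\lambda_k)$ in direction $d$ is the minimum of $(\Gamma(f')-\Gamma(f))\cdot d$ over unit eigenfunctions $f$ for $a$ and $f'$ for $b$.

If no direction makes this positive, then $0$ is a convex combination of the vectors $\Gamma(f')-\Gamma(f)$. Diagonalising the corresponding averages of $ff^\top$ and $f'f'^\top$ gives an instance of Definition 7 with $\gamma=T=1$ and $\Delta=\mathcal N=0$. This contradicts Lemma 8 or Lemma 9.

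On the unweighted cycle with $n\ge5$, we have $\lambda_4/\lambda_3=4\cos^2(\pi/n)$. Averaging $\Gamma$ over an orthonormal basis of either eigenspace gives $1/n$ on every edge and $-1/n$ on every vertex. So no direction has a positive derivative. $\square$

### 3.2 THE AMPLIFY PROCEDURE

Fix a constant $\kappa>0$ such that $\gamma\triangleq(1+4\kappa)/(1-4\kappa)\le1+\eta_0$. Let $\beta\triangleq10\ln n/\kappa$ and $\mathrm{sig}(t)\triangleq1/(1+\mathrm e^{-t})$. We use the smooth step

$$\psi(z)\triangleq\frac1{2\kappa}\int_{1/2-\kappa}^{1/2+\kappa}\mathrm{sig}(\beta(z-t))\,\mathrm dt,\qquad\psi'(z)=\frac{\sinh\beta\kappa}{2\kappa\big(\cosh\beta\kappa+\cosh\beta(z-1/2)\big)}.$$

The integral shows that

$$0<\psi'\le1/(2\kappa),\qquad\psi'\le\beta\min\{\psi,1-\psi\},\qquad|\psi''|\le\beta\psi'.\tag{13}$$

Both $\psi$ and $\sqrt{\psi'}$ are analytic and bounded within distance $1/\beta$ of $[0,1]$.

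Let $\psi_s(\lambda)\triangleq\psi(s/(s+\lambda))$. It is at least $1-n^{-10}$ for $\lambda\le s/\gamma$, equals $1/2$ at $\lambda=s$, and is at most $n^{-10}$ for $\lambda\ge\gamma s$. With $z_i=s/(s+\lambda_i)$, define

$$N_s\triangleq\sum_i\psi(z_i),\qquad W_s\triangleq\sum_i\psi'(z_i),\qquad t_{s,i}\triangleq\psi'(z_i)z_i(1-z_i),\qquad T_s\triangleq\sum_it_{s,i}.$$

Thus $N_s$ is a smooth count of the eigenvalues below $s$, and

$$\frac{\partial N_s}{\partial\ln s}=T_s,\qquad\frac{\partial N_s}{\partial\ln\mu_x}=\mu_x\sum_it_{s,i}f_i(x)^2,\qquad\frac{\partial N_s}{\partial\ln w_e}=-w_e\sum_{\lambda_i>0}\frac{t_{s,i}}{\lambda_i}(\nabla_ef_i)^2.\tag{14}$$

**Lemma 10.** *If $\ln s$ and the log-weights move linearly, each at speed at most $1$, then $|\ddot N_s|$ and $|\dot W_s|$ are $O(\beta W_s)$.*

*Proof.* The operator $R_s$ is similar to $X=M^{1/2}A^{-1}M^{1/2}$, where $A=M+L/s$. We have $M\preceq A$ and $-4A\preceq\dot A,\ddot A\preceq4A$, so $\dot X$ and $\ddot X$ have spectral norm $O(1)$. In an eigenbasis of $X$,

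$$\ddot N_s=\sum_i\psi'(z_i)\ddot X_{ii}+\sum_{i,j}\frac{\psi'(z_i)-\psi'(z_j)}{z_i-z_j}\dot X_{ij}^2,\qquad\dot W_s=\sum_i\psi''(z_i)\dot X_{ii}.$$

By (13), $\ln\psi'$ is $\beta$-Lipschitz. Hence each divided difference is at most $\beta(\psi'(z_i)+\psi'(z_j))$ in absolute value, and both bounds follow. $\square$

**Lemma 11.** *In $\widetilde O(m)$ time one can sample an unbiased estimator $\hat g$ of $\partial N_s$. The standard deviations of its coordinates sum to $O(W_s)$, and $\hat g\cdot d$ has variance $O(\|d\|_\infty^2W_s)$ for every $d$.*

*Proof.* Let $\xi\in\ell^2(\mu)$ be a standard Gaussian, $v=\sqrt{\psi'}(R_s)\xi$ and $p=R_sv$. Set

$$\hat g_x=\mu_xp(x)\big(v(x)-p(x)\big),\qquad\hat g_e=-w_e(\nabla_ep)^2/s.$$

This is unbiased by (14). A product $X_1X_2$ of centred jointly Gaussian variables has standard deviation at most $\mathbb EX_1^2+\mathbb EX_2^2$. Each of $\|p\|^2$, $\|v-p\|^2$ and $\mathcal E(p)/s$ is at most $\|v\|^2$, whose mean is $W_s$. This gives the first bound. It also shows that $\hat g\cdot d$ is a quadratic form in $v$ of norm $O(\|d\|_\infty)$, so its variance is $O(\|d\|_\infty^2\sum_i\psi'(z_i)^2)$. $\square$

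For $b\ge7.9a$, our potential is

$$\Phi\triangleq n^{-2}+N_b-N_a.$$

Every eigenvalue contributes $\psi_b(\lambda_i)-\psi_a(\lambda_i)\ge0$ to it. Distinguishing $\lambda\ge\gamma a$ from $\lambda<\gamma a$ shows that $\min\{\psi_s,1-\psi_s\}\le\psi_b-\psi_a+n^{-10}$ for $s\in\{a,b\}$. Hence

$$W_a,W_b\le\beta\Phi,\qquad\mathcal N\le2\Phi.\tag{15}$$

Lowering $\ln a$ at unit speed raises $\Phi$ at rate $T_a$. The next lemma says that reweighting cancels almost all of this increase.

**Lemma 12.** *There is an absolute constant $K$ with the following property. Let $S=K\mathcal B$ if $b/a<C_0$, and $S=K$ otherwise. If $b/a\ge7.9$ and $\mathcal B,\ln(b/a)\le n$, then*

$$T_a\le S\,\|\partial\Phi\|_1+K\Phi/\ln^2(b/a).$$

*Proof.* In Definition 7, take $c_i=\kappa t_{a,i}$ and $c_i'=\kappa t_{b,i}$ on the permitted intervals. By (13), the omitted terms of $T_a$, and those of $T_b$, sum to at most $n^{-8}$. So $\kappa T_a\le T+n^{-8}$, and we may assume $T>0$. By (14), $T\Delta\le\|\partial\Phi\|_1+4n^{-8}$. Lemmas 8 and 9 give, in their respective ranges,

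$$T\le\frac{T\Delta}{\eta_1}+\frac{\mathcal N}{\eta_1\ln^2(b/a)}\qquad\text{and}\qquad T\le\frac{\mathcal B\,T\Delta+\mathcal N}{\eta_0}.$$

The claim follows from (15) and $\Phi\ge n^{-2}$. $\square$

---

**Algorithm 1:** AMPLIFY$(G,s,\ell)$

1. Set $a\leftarrow s/\sqrt{7.9}$, $b\leftarrow\sqrt{7.9}\,s$ and $h\leftarrow\beta^{-6}$.
2. Repeat $\lceil\ell/h\rceil$ times:
   - Estimate $\partial\Phi$ by $\hat g$, a coordinate-wise median of means of $O(\beta^8\log n)$ samples from Lemma 11.
   - Set $S$ as in Lemma 12.
   - For time $h$, move the log-weights with velocity $-S\cdot\mathrm{sign}(\hat g)$, and move $\ln a$ with velocity $-1$.
3. Return the path of log-weights.

---

**Lemma 13.** *For $\ell=O(\log n)$, AMPLIFY runs in $\widetilde O(m)$ time, and $S=O(\beta)$ throughout. With high probability, $\Phi(\tau)=O(\Phi(0))$ at every time $\tau$.*

*Proof.* Initially $\mathcal B=O(\log n)$, and each iteration raises it by at most $2hS$. The regime $b/a<C_0$ lasts for constant time, so it multiplies $\mathcal B$ by $O(1)$. Afterwards $\mathcal B$ grows at rate at most $2K$. Hence $\mathcal B$ and $S$ are $O(\beta)$, and the weights stay polynomially bounded. The running time follows from Lemma 11.

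By Lemma 11 and (15), with high probability $\|\hat g-\partial\Phi\|_1\le\Phi/\beta^3$ in every iteration. At the start of an iteration, Lemma 12 then gives

$$\dot\Phi\le T_a-S\|\partial\Phi\|_1+2S\Phi/\beta^3\le\big(K/\ln^2(b/a)+O(\beta^{-2})\big)\Phi.$$

By Lemma 10, $W_a$ and $W_b$ change by a factor $O(1)$ during the iteration, so $|\ddot\Phi|$ is $O(\beta^4)$ times the starting value of $\Phi$. As $\ln(b/a)\ge2+\tau$, an iteration starting at time $\tau$ satisfies

$$\Phi(\tau+t)\le\Phi(\tau)\Big(1+t\big(K/(2+\tau)^2+O(\beta^{-2})\big)\Big)\qquad\text{for }0\le t\le h.$$

The product of these factors is bounded, because $(2+\tau)^{-2}$ is integrable and $\ell=O(\beta)$. $\square$

Let $r_0$ be the number of eigenvalues of the input graph in $(s/\sqrt8,\sqrt8\,s)$. Since $\gamma\sqrt{7.9}<\sqrt8$,

$$\Phi(0)\le r_0+2n^{-2}.\tag{16}$$

*Proof of Theorem 5(2).* Here $r_0=0$, so $\Phi=O(n^{-2})$ along the whole path. An eigenvalue in $[a,b]$ would contribute at least $1/2-n^{-10}$ to $\Phi$, so there never is one. By continuity, $\lambda_k<a$ and $\lambda_{k+1}>b$ at all times, and $b/a=7.9\,\mathrm e^\tau$. $\square$

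### 3.3 THE MAIN ALGORITHM AND THE PROOF OF THEOREM 6

**Lemma 14.** *Let $b=\sqrt{7.9}\,s$. For every positive integer $q\le\mathrm{poly}(n)$, one can estimate $N_b$ of the input graph in $\widetilde O(mq)$ time so that, with probability at least $0.9$, the error is*

$$O\Big((1+r_0)/q+\sqrt{(1+r_0)/q}\Big).$$

*Proof.* Run AMPLIFY with $\ell=4\ln n$, and condition on its success. By (16), $\Phi=O(1+r_0)$ along the path. We estimate the final value of $N_b$ and subtract its change along the path.

*The change.* Split every iteration into $q$ equal parts. Form the left Riemann sum of $\dot N_b$, using one fresh sample from Lemma 11 at each point. By Lemma 10 and (15), the bias is $O(\ell\cdot(h/q)\cdot\beta^4(1+r_0))$. By Lemma 11, the variance is $O(\ell\cdot(h/q)\cdot\beta^3(1+r_0))$. Both are $O((1+r_0)/q)$.

*The final value.* In the final graph $b/a\ge n^4$. Let $s'=b/n^2$ and $z_i=s'/(s'+\lambda_i)$. Add a root, joined to every vertex $x$ by an edge of weight $s'\mu_x$. Let $X$ be the degree of the root in a random weighted spanning tree. By the matrix-tree theorem,

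$$\mathbb E\,t^X=\frac{\det(L+ts'M)}{\det(L+s'M)}=\prod_i(1-z_i+tz_i).$$

So $X$ has mean $\sum_iz_i$ and variance $\sum_iz_i(1-z_i)$. For an independent Gaussian $\xi$, the quantity $X+\langle\xi,(\psi(R_b)-R_{s'})\xi\rangle$ is thus an unbiased estimator of $N_b$, with variance

$$\sum_i\Big(z_i(1-z_i)+2\big(\psi_b(\lambda_i)-z_i\big)^2\Big).$$

We bound the terms in three ranges.

- If $\lambda_i\le\gamma a$, then $z_i$ and $\psi_b(\lambda_i)$ are both within $2/n^2$ of $1$.
- If $\lambda_i\ge b/\gamma$, then $z_i\le2/n^2$, and $\psi_b(\lambda_i)$ exceeds the contribution of $\lambda_i$ to $\Phi$ by at most $n^{-10}$.
- At most $2\Phi$ eigenvalues lie in between.

The variance is therefore $O(1+r_0)$. We average $q$ copies, sampled by Lemma 4, and apply Chebyshev's inequality. $\square$

Our main algorithm estimates $\sum_i\varphi(\lambda_i)$ for a suitable step function $\varphi$. It takes the estimate of Lemma 14, adds a $q$-sample Gaussian estimate of $\sum_i(\varphi-\psi_b)(\lambda_i)$, and rounds to the nearest integer. Each use below succeeds with probability at least $0.8$, and we take the median of $O(\log n)$ runs.

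*Proof of Theorem 6.* **(1)** The quantity $Q_s\triangleq N_{2.9s}-N_{s/2.9}$ is the trace of a positive semidefinite operator, so we can compute a $2$-approximation $\widehat Q_s$ in $\widetilde O(m)$ time. Moreover,

$$r_0/2\le Q_s\le|\{i:s/2.91\le\lambda_i\le2.91s\}|+n^{-9}.\tag{17}$$

Take $q=\lceil C(1+\widehat Q_s)\rceil$ for a large constant $C$, and

$$\varphi(\lambda)=\mathrm{sig}\Big(\frac\beta\epsilon\Big(\frac s{s+\lambda}-\frac12\Big)\Big).$$

This function is within $n^{-10}$ of $1$ for $\lambda\le s/(1+\epsilon)$, and within $n^{-10}$ of $0$ for $\lambda\ge(1+\epsilon)s$. Hence $\sum_i(\varphi-\psi_b)(\lambda_i)^2\le1+r_0$. The total error before rounding is at most $1/4$, so the output lies in the required range. Applying $\varphi(\mathcal L)$ takes $\widetilde O(m/\epsilon)$ time, and $q=O(1+r)$ by (17).

**(2)** Consider the $O(\log n)$ thresholds in $[\lambda_*/10,10]$ that are integer powers of $1.01$. Whenever $\widehat Q_s<1/8$, run part (1) with $\epsilon=1$, and list the result if it is below $n$. For such an $s$ we have $q=O(1)$, and $r_0=0$ by (17). So the result is an index $k$ with $\lambda_{k+1}\ge8\lambda_k$. Conversely, if $\lambda_{k+1}>0$ and $\lambda_{k+1}\ge9\lambda_k$, then some threshold satisfies $2.91\lambda_k<s<\lambda_{k+1}/2.91$. By (17), this threshold puts $k$ on the list.

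**(3)** For each of the same thresholds take $\varphi=(\psi_{s/2.9}+\psi_{2.9s})/2$. Write $\varphi_i=\varphi(\lambda_i)$ and $D=\sum_i\min\{\varphi_i,1-\varphi_i\}$. The function $\varphi$ is decreasing, and is within $n^{-10}$ of $1/2$ on $[s/\sqrt8,\sqrt8\,s]$. Hence

$$r_0\le3D,\qquad|\varphi_i-\psi_b(\lambda_i)|\le\min\{\varphi_i,1-\varphi_i\}+3n^{-10}.$$

A large constant $q$ therefore makes the error before rounding at most $(1+D)/4$. On the other hand,

$$\sum_i\varphi_i-D=\sum_i(2\varphi_i-1)_+\ge|\{i:\lambda_i\le s/2.91\}|-2n^{-9},$$

$$\sum_i\varphi_i+D=\sum_i\min\{2\varphi_i,1\}\le|\{i:\lambda_i\le2.91s\}|+2n^{-9}.$$

So the output $k(s)$ lies between these two counts. We obtain the zero eigenvalues by counting connected components. For every other $i$, let $\widetilde\lambda_i$ be the smallest threshold with $k(s)\ge i$. Then $\lambda_i\le2.91\widetilde\lambda_i$ and $\widetilde\lambda_i\le1.01\cdot2.91\lambda_i<3\lambda_i$. $\square$

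## 4 LIMITATIONS

Our results are theoretical, and we report no experiments. The logarithmic factors and hidden constants are large, and $\eta_0$ comes from a compactness argument. The best constant in Theorem 5(1) lies between $4$ and $8$, and we do not determine it. Finally, Theorem 6(1) gives a nearly-linear bound only when $r$ and $1/\epsilon$ are poly-logarithmic. We leave open whether exact counting in nearly-linear time is possible at a small gap that has many eigenvalues nearby.

## REFERENCES

- N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*, 2021. arXiv:2004.07220.
- Anonymous. Finding the number of clusters in a graph: a nearly-linear time algorithm. Manuscript.
- L. Avena, A. Gaudillière. Two applications of random spanning forests. *J. Theoret. Probab.*, 2018.
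- S. Barthelmé, N. Tremblay, A. Gaudillière, L. Avena, P.-O. Amblard. Estimating the inverse trace using random forests on graphs. *GRETSI*, 2019.
- L. Boccardo, F. Murat. Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations. *Nonlinear Anal.*, 1992.
- V. Braverman, A. Krishnan, C. Musco. Sublinear time spectral density estimation. *STOC*, 2022.
- D. Cohen-Steiner, W. Kong, C. Sohler, G. Valiant. Approximating the spectrum of a graph. *KDD*, 2018.
- E. Di Napoli, E. Polizzi, Y. Saad. Efficient estimation of eigenvalue counts in an interval. *Numer. Linear Algebra Appl.*, 2016.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.
- D. Jakobson, I. Rivin. Extremal metrics on graphs I. arXiv:math/0001169, 2000.
- M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883, 2026.
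- J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.
- P. Li. Eigenvalue estimates on homogeneous manifolds. *Comment. Math. Helv.*, 1980.
- C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. *ITCS*, 2018.
- N. Nadirashvili. Berger's isoperimetric problem and minimal immersions of surfaces. *Geom. Funct. Anal.*, 1996.
- F. Nie, X. Wang, M. Jordan, H. Huang. The constrained Laplacian rank algorithm for graph-based clustering. *AAAI*, 2016.
- L. Payne, G. Pólya, H. Weinberger. On the ratio of consecutive eigenvalues. *J. Math. and Phys.*, 1956.
- R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.*, 2017.
- D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
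- H. Sun, Y. Zhang, Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.
- J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 2006.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- U. von Luxburg. A tutorial on spectral clustering. *Statistics and Computing*, 2007.
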